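# The Resolving Power of Polynomial Neural Networks: Sharp Width Bounds for Curved Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial neural networks (PNNs) perform well on tasks that depend on fine image detail. This has been attributed to a slower eigenvalue decay of their Neural Tangent Kernel (NTK), but the decay exponent is the same as for ReLU networks. We prove that PNNs have a polynomial advantage at finite width, and we compute it. For every smooth shape in $\mathbb R^d$, $d\ge3$, the width needed to resolve its edge up to frequency $k$ has exact order $k^{d-1}$ for a standard two-layer network. It is $k^{d-3/2}$ with one multiplicative layer and $k^{d-2}$ with two. In dimensions two and three we determine the exponent for every degree. For saddle-shaped edges, each multiplicative layer saves exactly a factor $k$, up to degree $(d+1)/2$. The lower bounds allow arbitrary weights. Rectified power activations and gated linear units give no saving.

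## 1 Introduction

Neural networks fit slowly varying functions more easily than oscillating ones, a phenomenon called *spectral bias* [1, 2]. In images and shapes, a main source of high frequencies is the edge between an object and its background. Networks with multiplicative interactions, such as the Π-Net family [3], do well on these signals.

Choraria et al. [4] asked why. They compared a two-layer ReLU network with a Π-Net whose units multiply two ReLUs, and observed that Π-Nets pick up high frequencies sooner. They proposed an explanation through the NTK, and left higher degrees and the study of decision boundaries open. As we recall in Section 3.2, the NTK decay exponent does not distinguish the two models. So the basic question remains: does multiplication change the cost of fine detail by more than a constant, and how does the change depend on the degree?

We answer this question with cost measured by network size. Our contributions are the following.

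1. We show that a Π-Net of degree $N\le d$ resolves any $C^2$ edge up to frequency $k$ with width $k^{d-(N+1)/2}$, with a logarithmic loss only when $(d,N)=(2,1)$. We prove a matching lower bound for $N\le3$ in every dimension, and settle all degrees in dimensions two and three. The lower bound holds for every individual shape.
2. We show that the saving comes from the number of *rectified* factors in a unit. Raising the polynomial degree alone does not help.
3. For a saddle-shaped edge we find the exact order $k^{d-N}$ for all $N\le(d+1)/2$. Thus every two consecutive degrees are polynomially separated by a quadratic decision boundary.

## 2 Related Work

**Spectral bias and PNNs**: The kernel analysis of [4] was extended to higher degrees by Wu et al. [5]. Jayakumar et al. [6] show that multiplicative interactions enlarge the set of exactly representable functions. Queiruga [7] obtains better approximation orders for gated units on smooth univariate targets. That gain comes from polynomial degree, which by Theorem 2 does not help on curved edges.

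**Approximation of edges**: In the plane, $m$ ridgelets give squared error about $m^{-1}$ on a curved edge [8]. Wedgelets and curvelets give about $m^{-2}$ [9, 10]. ReLU networks with several hidden layers attain the optimal worst-case rate $m^{-2/(d-1)}$ for $C^2$ edges [11]. Our exponents connect the ridgelet and curvelet rates as the degree goes from $1$ to $d$. The constructions use the parabolic scaling of [9, 10] and Maurey's sampling argument [12, 13].

**Ridge functions**: Sharp rates for sums of ridge functions are known for Sobolev classes [14] and for classes of radial functions [15]. Closest to our setting, Geuchen et al. [16] treat sums of arbitrary functions of $N$ linear forms. Their worst-case Sobolev rates correspond to $k^{d-N}$ terms at frequency $k$. For closed edges and $N\ge2$, our lower bound has a larger exponent and holds for each target. The fact that a ReLU unit is concentrated in the Fourier or Radon domain was used in [17, 18], and a version for multivariate units appears in [19]. We combine it with a count of how often a flat can touch a curved surface.

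## 3 Analysis of Polynomial Neural Networks at Finite Width

**Notation**: Let $d\ge2$ and write $x=(y,z)\in\mathbb R^{d-1}\times\mathbb R$. We set $\langle x\rangle=(1+|x|^2)^{1/2}$, $\sigma(t)=\max(t,0)$, $H=\mathbf 1_{(0,\infty)}$ and $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. Implied constants may depend on the dimension, degree, target and input distribution, but not on $k$, $m$ or the weights. Throughout, $k$ is sufficiently large.

### 3.1 Π-Net Formulation

Let $\Pi_{N,m}$ be the set of two-layer Π-Nets of degree $N$ and width $m$:
$$
f(x)=\sum_{j=1}^m a_j\prod_{i=1}^N\sigma(w_{ij}\cdot\bar x),\qquad \bar x=(1,x),\quad w_{ij}\in\mathbb R^{d+1},\ a_j\in\mathbb R. \tag{1}
$$
Such a network has $N-1$ multiplicative layers and $\Theta(m)$ parameters. The case $N=1$ is the standard network, and $N=2$ is the architecture analyzed in [4].

We fix any $q\ge2N+d+1$ and measure errors in the norm
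$$
\|f\|^2=\int_{\mathbb R^d}f(x)^2\langle x\rangle^{-q}dx .
$$
This corresponds to Student-distributed inputs. It is also the flat form of the spherical setting of [4]: if $\bar f$ is positively homogeneous of degree $N$ on $\mathbb R^{d+1}$, central projection gives
$$
\int_{\mathbb S^d\cap\{\bar x_0>0\}}\bar f^{\,2}=\int_{\mathbb R^d}\bar f(1,x)^2\langle x\rangle^{-2N-d-1}dx. \tag{2}
$$
Section 4 treats uniform inputs on the sphere and on bounded domains.

### 3.2 The Neural Tangent Kernel

Theorem 2 of [4] states that the NTK eigenvalues of the degree-two Π-Net on $\mathbb S^d$ are $\Omega(k^{-d/2-2})$ for $k\not\equiv2\pmod 4$. This cannot hold for $d\ge4$. The $k$-th eigenvalue has multiplicity of order $k^{d-1}$, so the kernel would have infinite trace. The same objection applies to the rate stated in [5].

The kernel has the same square-root singularity on the diagonal as the ReLU NTK. By Bietti and Bach [20], such a singularity gives decay $k^{-d-1}$. We do not use these facts below, but they are the reason to look beyond the kernel.

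### 3.3 Curved Edges

A *shape* is a function $f^*=A\mathbf 1_E$. Here $E$ is a nonempty bounded open set with $C^2$ boundary, and $A\in C_c^\infty(\mathbb R^d)$ is positive on $\overline E$.

Blurring $f^*$ at scale $1/k$ causes a squared error of order $1/k$. We therefore say that $f$ *resolves frequency $k$* if $\|f-f^*\|^2\le1/k$. Let $m_N(k)$ be the smallest $m$ for which some $f\in\Pi_{N,m}$ does so.

**Theorem 1.** *Let $f^*$ be any shape and put*
$$
n=\min(N,d),\qquad \gamma=d-\frac{n+1}{2},\qquad \gamma_0=\min(\gamma,\ d+1-n).
$$
*Then*
$$
k^{\gamma_0}\lesssim m_N(k)\lesssim k^{\gamma},
$$
*with an extra factor $\log^2k$ on the right if $(d,N)=(2,1)$. The exponents agree whenever $N\le3$ or $d\le3$. The upper bound is attained with weights of size $k^{O(1)}$.*

| Width | $N=1$ | $N=2$ | $N=3$ | $N\ge4$ |
|---|---|---|---|---|
| $d=2$ | $k$, up to $\log^2k$ | $k^{1/2}$ | $k^{1/2}$ | $k^{1/2}$ |
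| $d=3$ | $k^2$ | $k^{3/2}$ | $k$ | $k$ |
| $d\ge4$ | $k^{d-1}$ | $k^{d-3/2}$ | $k^{d-2}$ | between $k^{d+1-n}$ and $k^{\gamma}$ |

The proof is in Appendices B and C. At frequency $k$, the edge consists of plates of thickness $k^{-1}$ and diameter $k^{-1/2}$. A few units of degree $N$ can be localized in $N$ directions. The first direction is spent on the thickness, and each further one saves a factor $k^{1/2}$.

**Remark 1** The lower bound places no restriction on the weights, so no initialization, optimizer or training time can overcome it. On a planar image, a standard network of width $m$ stops at frequency $O(m)$. One multiplicative layer raises this limit to order $m^2$.

**Remark 2** Degree $d$ attains the optimal size $k^{(d-1)/2}$ of [11] without composing activations. For $d\ge3$, the lower bound shows that this requires degree at least $(d+3)/2$.

### 3.4 The Role of the Activations

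A *term of rank $r$* is a function
$$
U(x)=P(x)\prod_{i=1}^r\operatorname{sgn}(w_i\cdot\bar x),
$$
where $P$ is a polynomial of degree at most $N$. Constant factors $w_i\cdot\bar x=1$ are allowed, so lower ranks are included. Since $2\sigma(t)=t(1+\operatorname{sgn}t)$, every unit in (1) is a sum of $2^N$ terms of rank $N$.

**Theorem 2.** *Let $f^*$ be a shape and $1\le r\le d$. If a sum of $m$ terms of rank $r$ resolves frequency $k$, then*
$$
m\gtrsim k^{\min(d-(r+1)/2,\ d+1-r)}.
$$

The proof takes place in the space of hyperplanes. There, a term of rank $r$ is supported on a flat of dimension $r-1$, while the target is singular along the curved surface of its supporting hyperplanes. The flats must cover a fixed fraction of this surface at scale $1/k$.

**Remark 3** For affine $\ell,\ell'$, the rectified power $\sigma(\ell)^N$ and the gated linear unit $\sigma(\ell)\ell'$ are sums of two terms of rank one. Networks of such units need width $\Omega(k^{d-1})$, like standard networks. This makes quantitative the distinction between PNNs and polynomial activations drawn in [4].

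### 3.5 Saddle-Shaped Edges

A closed edge always has a convex part. An edge that contains straight lines can benefit more from multiplication.

**Theorem 3.** *Let $d=2p+1\ge5$ and $y=(y',y'')\in\mathbb R^p\times\mathbb R^p$. Let $f^*=A\,H(y'\cdot y''-z)$, with $A\in C_c^\infty(\mathbb R^d)$ and $A(0)\ne0$. Then*
$$
m_N(k)\asymp k^{d-N}\qquad\text{for every }1\le N\le p+1 .
$$

The proof is in Appendix D.

## 4 Other Input Distributions

We first return to the exact setting of [4], where the input $\bar x$ in (1) is uniform on $\mathbb S^d$ and there are no biases. The odd part of a standard network is then linear, so we compare the models on even targets.

**Corollary 1.** *Let $\mathcal E\subset\mathbb S^d$ be a nonempty $C^2$ domain whose closure lies in an open hemisphere. The bounds of Theorem 1 hold for the target $\mathbf 1_{\mathcal E\cup-\mathcal E}$ in $L^2(\mathbb S^d)$.*

On bounded domains the exponents persist for polynomially bounded weights.

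**Corollary 2.** *Let $f^*=A\mathbf 1_E$ be a shape, and let $\Omega\supset\overline E$ be bounded and open. The upper bound of Theorem 1 holds in $L^2(\Omega)$. Conversely, fix $B,\varepsilon>0$. For large $m$, every $f\in\Pi_{N,m}$ with weights at most $m^B$ in absolute value satisfies*
$$
\int_\Omega(f-f^*)^2\ge c_{B,\varepsilon}\,m^{-1/\gamma_0-\varepsilon}.
$$

Both are proved in Appendix E.

## 5 Discussion

Multiplicative layers change the power law that links network size to resolution. The gain depends on the number of rectified factors and on the curvature of the edge.

Three questions remain open. For closed edges with $N\ge4$ and $d\ge4$, our exponents do not match. On bounded domains, we have not removed the weight restriction. Finally, the upper bounds construct networks but do not show that gradient descent finds them.

## References

[1] N. Rahaman et al. On the spectral bias of neural networks. ICML, 2019.

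[2] Y. Cao, Z. Fang, Y. Wu, D.-X. Zhou, Q. Gu. Towards understanding the spectral bias of deep learning. IJCAI, 2021.

[3] G. Chrysos et al. Π-nets: Deep polynomial neural networks. CVPR, 2020.

[4] M. Choraria, L. Dadi, G. Chrysos, J. Mairal, V. Cevher. The spectral bias of polynomial neural networks. ICLR, 2022.

[5] Y. Wu, Z. Zhu, F. Liu, G. Chrysos, V. Cevher. Extrapolation and spectral bias of neural nets with Hadamard product: a polynomial net study. NeurIPS, 2022.

[6] S. Jayakumar et al. Multiplicative interactions and where to find them. ICLR, 2020.

[7] A. F. Queiruga. Divine benevolence is an $x^2$: GLUs scale asymptotically faster than MLPs. arXiv:2602.14495.

[8] E. Candès. Ridgelets and their derivatives: representation of images with edges. Curve and Surface Fitting, Saint-Malo, 1999.

[9] D. Donoho. Wedgelets: nearly minimax estimation of edges. Ann. Statist., 1999.

[10] E. Candès, D. Donoho. New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. Comm. Pure Appl. Math., 2004.

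[11] P. Petersen, F. Voigtlaender. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. Neural Networks, 2018.

[12] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–81.

[13] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory, 1993.

[14] V. Maiorov. On best approximation by ridge functions. J. Approx. Theory, 1999.

[15] V. Konovalov, D. Leviatan, V. Maiorov. Approximation by polynomials and ridge functions of classes of $s$-monotone radial functions. J. Approx. Theory, 2008.

[16] P. Geuchen, P. Salanevich, O. Schavemaker, F. Voigtlaender. On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv:2412.08453.

[17] R. Eldan, O. Shamir. The power of depth for feedforward neural networks. COLT, 2016.

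[18] G. Ongie, R. Willett, D. Soudry, N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. ICLR, 2020.

[19] R. Parhi, M. Unser. Function-space optimality of neural architectures with multivariate nonlinearities. SIAM J. Math. Data Sci., 2025.

[20] A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.

# Appendix

## A A Primer on Building Blocks

A *gate* is a function $\lambda\,(H(\ell)-H(\ell'))$, where $\lambda,\ell,\ell'$ are affine, $\ell,\ell'\not\equiv0$, and the coefficients of $\lambda$ are $O(1)$. A *block* is a product of $N$ gates. The constant $1=H(1)-H(-1)$ is a gate, so shorter products are also blocks.

**Lemma 1.** *For $0<\epsilon<1$, each block is within $O(\sqrt\epsilon)$ of a network in $\Pi_{N,4^N}$ with weights $O(\epsilon^{-N})$. The same holds in $L^2(\mathbb S^d)$ when affine functions are read as linear forms in $\bar x$. There, blocks are even almost everywhere.*

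*Proof.* Normalize $\ell$ to have a unit coefficient vector. The quotient $(\sigma(\ell+\epsilon\lambda)-\sigma(\ell))/\epsilon$ is bounded by $|\lambda|$. It equals $\lambda H(\ell)$ outside $\{|\ell|\le\epsilon|\lambda|\}$, a set of measure $O(\epsilon)$ on the sphere. Substituting these quotients and expanding the product proves the claim on $\mathbb S^d$, and (2) transfers it to $\mathbb R^d$. Both $\lambda$ and $H(\ell)-H(\ell')$ are odd almost everywhere, so gates are even. ∎

A *prism* is an intersection of $N$ slabs $\{a<\ell<b\}$. Its indicator is a block. We say that $g$ has *cost at most $V$* if, for a family of prisms $P_\alpha$, a signed measure $\mu$ and numbers $v(\alpha)\ge\|\mathbf 1_{P_\alpha}\|$,
$$
g=\int\mathbf 1_{P_\alpha}\,d\mu(\alpha),\qquad\int v\,d|\mu|\le V.
$$
Cost is subadditive.

**Lemma 2** (Maurey [12, 13])**.** *If $g$ has cost at most $V$, some linear combination of $m$ prism indicators is within $V/\sqrt m$ of $g$.*

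*Proof.* We may assume $\int v\,d|\mu|=V$. Draw $\alpha$ from $v\,d|\mu|/V$. The random function $\pm V\mathbf 1_{P_\alpha}/v(\alpha)$, with the sign of $\mu$, has mean $g$ and norm at most $V$. The average of $m$ independent copies has mean squared error at most $V^2/m$. ∎

Call $g$ a *bump with sides $\delta_1,\dots,\delta_d$* if $g(x)=G(Y)$ with $Y_i=e_i\cdot(x-x_*)/\delta_i$. We require that the matrix $(e_i)$ and its inverse are $O(1)$, that $G$ is supported in $|Y|=O(1)$, and that each derivative of $G$ is $O(1)$.

**Lemma 3.** *If $N<d$, such a bump has cost $O(\sqrt{\delta_1\cdots\delta_N})$.*

*Proof.* Split $Y=(Y',Z)\in\mathbb R^{N-1}\times\mathbb R^{d'}$, where $d'=d-N+1\ge2$. Fourier inversion in $Z$, in polar coordinates, gives
$$
G(Y',Z)=\int_{\mathbb S^{d'-1}}G_\theta(Y',\theta\cdot Z)\,d\theta,\qquad
G_\theta(Y',t)=\frac{1}{(2\pi)^{d'}}\operatorname{Re}\int_0^\infty\rho^{d'-1}\hat G(Y',\rho\theta)e^{i\rho t}d\rho .
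$$
Integrate by parts twice. The first boundary term vanishes because $d'\ge2$. Hence $G_\theta$ and its derivatives are $O(\langle t\rangle^{-2})$, uniformly in $\theta$, and they vanish unless $|Y'|=O(1)$.

Tile $\mathbb R^N$ by unit cubes. On each cube, apply
$$
u(s)=u(0)+\int_0^1u'(a)\mathbf 1_{a<s}\,da
$$
in every variable. This writes the restriction of $G_\theta$ as an integral of indicators of sub-boxes, with total mass controlled by its $C^N$ norm on the cube. These masses sum to $O(1)$.

Each box defines a prism $P=\{x:(Y',\theta\cdot Z)\in\text{box}\}$. Use the coordinates $s_i=e_i\cdot x$. With $s_{N+1},\dots,s_d$ fixed, the section of $P$ has volume at most $\delta_1\cdots\delta_N/|\theta_1|$. The weight $\langle x\rangle^{-q}$ is bounded by an integrable function of $s_{N+1},\dots,s_d$. We may therefore take
$$
v=C\big(\delta_1\cdots\delta_N/|\theta_1|\big)^{1/2}.
$$
Finally, $\int|\theta_1|^{-1/2}d\theta<\infty$. ∎

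## B Proof of Theorem 1: Constructing the Networks

**The case $N<d$.** Write $E=\{\varphi>0\}$, where $\varphi\in C^2$ is constant outside a compact set and $\nabla\varphi\neq0$ on $\{\varphi=0\}$. Let $\varphi_j$ be its convolution with an even mollifier at scale $2^{-j}$. Then
$$
|\varphi_j-\varphi|\lesssim4^{-j},\qquad|\nabla\varphi_j-\nabla\varphi|\lesssim2^{-j},\qquad|\partial^\alpha\varphi_j|\lesssim2^{j(|\alpha|-2)}\quad(|\alpha|\ge2). \tag{3}
$$
Let $\Theta$ be smooth and equal to $H$ outside $[-1,1]$, and put $f_j=A\,\Theta(4^j\varphi_j)$. For $j$ at least some constant $j_0$, we have $f_j=f^*$ outside an $O(4^{-j})$-neighborhood of $\partial E$. Thus $\|f_J-f^*\|^2\lesssim4^{-J}$.

A smooth partition of unity at scale $2^{-j}$ splits $f_{j+1}-f_j$ into $O(2^{j(d-1)})$ pieces. Each is supported within $O(2^{-j})$ of a point $x_*\in\partial E$. Choose an orthonormal frame with $e_1$ normal at $x_*$. Set $\delta_1=4^{-j}$ and $\delta_i=2^{-j}$ for $i\ge2$.

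Each piece is a bump with these sides. Its support is bounded in $Y$ by Taylor's formula for $\varphi$. The first $Y$-derivatives of $4^j\varphi_j$ are bounded, since $|e_i\cdot\nabla\varphi_j|\lesssim2^{-j}$ on the piece for $i\ge2$. The higher ones are bounded by (3). The same holds for $4^{j+1}\varphi_{j+1}$.

By Lemma 3, each piece costs $O(2^{-j(N+1)/2})$, and $f_{j_0}$ costs $O(1)$. So $f_J$ has cost
$$
V\lesssim\sum_{j=0}^{J}2^{j(\gamma-1)}.
$$
Choose $4^J\asymp k$ with $\|f_J-f^*\|\le\frac13k^{-1/2}$. Unless $(d,N)=(2,1)$, we have $\gamma>1$ and $V^2\lesssim k^{\gamma-1}$. In that one case, $V\lesssim\log k$. By Lemma 2, $\lceil9kV^2\rceil$ blocks approximate $f_J$ within $\frac13k^{-1/2}$. This is the claimed number.

**The case $N\ge d$.** By a partition of unity and rotations, it suffices to treat $A(y,z)H(\varphi(y)-z)$ with $A\in C_c^\infty$ and $\varphi\in C^2$. Interior pieces correspond to a large constant $\varphi$.

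Take $R\asymp k^{-1/4}$ with $1/R$ an integer. Cover the relevant $y$-range by a grid of cubes $T$ of side $R$, and put $z_T=\min_T\varphi-R$. Cut $T\times(-\infty,z_T)$ into cubes of side $R$. On those that meet the support of $A$, replace $A$ by an affine Taylor polynomial. This uses $O(R^{-d})$ blocks.

Next divide each $T$ into cubes $T'$ of side $R^2$, and add the blocks
$$
\lambda_T(x)\,\mathbf 1_{T'}(y)\,\big(H(z-z_T)-H(z-\varphi_{T'}(y))\big).
$$
Here $\lambda_T$ is the affine Taylor polynomial of $A$ at a point of $T\times\{z_T\}$, and $\varphi_{T'}$ is that of $\varphi$ at a point of $T'$. Each is a product of $d$ gates.

We have $|\varphi-\varphi_{T'}|\lesssim R^4$ on $T'$. So the error has bounded support and is $O(R^2)$, except on a set of volume $O(R^4)$ where it is $O(1)$. Its squared norm is $O(R^4)$, which is below $1/(4k)$ for a suitable constant in $R$. The number of blocks is
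$$
O(R^{-d}+R^{-2(d-1)})=O(k^{(d-1)/2}).
$$

**From blocks to networks.** In both cases the block coefficients are $k^{O(1)}$. In the first case this follows from $v\gtrsim k^{-N/2}$. Lemma 1, with $\epsilon$ a large negative power of $k$, completes the upper bound. ∎

## C Proof of Theorem 2: Covering a Curved Surface by Flats

### C.1 Test functions

Identify $(\omega,t)\in\mathbb R^{d-1}\times\mathbb R$ with the hyperplane $z+\omega\cdot y=t$. For a term $U$ of rank $r$, define
$$
W=\operatorname{span}(w_1,\dots,w_r),\qquad\Lambda(U)=\{(\omega,t):(-t,\omega,1)\in W\}.
$$
The set $\Lambda(U)$ is empty or a flat of dimension at most $r-1$.

Choose $D\in\{N,N+1\}$ with $D\equiv r\pmod2$. Fix an integer $Q\ge\max(D+d,\,q/2)$ and put $L=D+d+2Q$. Let $\chi\ge0$ be a nonzero smooth function supported in $\{|\omega|\le1/4\}$. Let $\psi\in C_c^\infty(\mathbb R)$ be real and nonzero, and define $\Psi$ by $\hat\Psi(s)=|s|^L\hat\psi(s)$.

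For a bounded function $h$ and a subset $I$ of $k^{-1}\mathbb Z^{d-1}\cap\{|\nu|\le1\}$, set
$$
\Phi(y,z)=k^d\sum_{\nu\in I}\int\chi(k(\omega-\nu))\,\Psi\big(k(z+\omega\cdot y-h(\nu))\big)\,d\omega. \tag{4}
$$
Fourier inversion, with the substitution $\eta=\tau\omega$, shows that
$$
\hat\Phi(\tau\omega,\tau)=(2\pi)^{d-1}\sum_{\nu\in I}\chi(k(\omega-\nu))\,b(\tau/k)\,e^{-i\tau h(\nu)},\qquad b(s)=|s|^{L-d+1}\hat\psi(s). \tag{5}
$$

**Lemma 4.** *(i) We have $\|\langle x\rangle^Q\Phi\|_{L^2(\mathbb R^d)}\lesssim k^{d/2}$.*

*(ii) There is a constant $C_0$ such that $\int U\Phi=0$ whenever $\Lambda(U)$ is farther than $C_0/k$ from every point $(\nu,h(\nu))$, $\nu\in I$.*

*Proof.* (i) Put $s=\tau/k$. For $\tau\ne0$, the terms in (5) have disjoint supports inside $|\eta|\le2|\tau|$. There, derivatives of $k\eta/\tau$ of order $j\ge1$ are $O(k|\tau|^{-j})=O(|s|^{-j})$. Hence derivatives of $\chi(k(\eta/\tau-\nu))$ of order $j$ are also $O(|s|^{-j})$.

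The function $b$ vanishes to order greater than $Q$ at zero, and its derivatives decay rapidly. Therefore $\hat\Phi\in C^Q$, and $|\partial^\alpha\hat\Phi|\lesssim\langle\tau/k\rangle^{-d}$ for $|\alpha|\le Q$. By Plancherel,
$$
\|\langle x\rangle^Q\Phi\|_{L^2}^2\lesssim\int\langle\tau/k\rangle^{-2d}|\tau|^{d-1}d\tau\lesssim k^d .
$$

(ii) Homogenize $P$ to a polynomial $\bar P$ of degree $D$ on $\mathbb R^{d+1}$, and let $u(\bar x)=\bar P(\bar x)\prod_i\operatorname{sgn}(w_i\cdot\bar x)$. Since $D\equiv r\pmod 2$, we have $u(s,sx)=|s|^DU(x)$ for all $s\ne0$.

The product of signs is invariant under translations in $W^\perp$, so its Fourier transform is supported in $W$. Multiplication by $\bar P$ preserves this property.

Define
$$
g(\omega,t)=\sum_{\nu\in I}\chi(k(\omega-\nu))\,\psi^{(2Q)}(k(t-h(\nu))).
$$
For a suitable $C_0$, its support misses $\Lambda(U)$. Take a nonzero $\beta\ge0$ in $C_c^\infty((1,2))$, and define $G(\xi)=\beta(\rho)g(\omega,t)$ for $\xi=\rho(-t,\omega,1)$. Then $G\in C_c^\infty(\mathbb R^{d+1})$ is supported away from $W$.

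Write $\check G(\bar x)=\int G(\xi)e^{i\bar x\cdot\xi}d\xi$ and substitute $\bar x=(s,sx)$. We obtain the absolutely convergent integral
$$
0=\int u\,\check G=\int U(x)\int_{\mathbb R}|s|^{D+d}\,\check G(s,sx)\,ds\,dx .
$$
Using $d\xi=\rho^d\,d\rho\,d\omega\,dt$ and $\tau=s\rho$, the inner integral equals
$$
\Big(\int\beta(\rho)\rho^{-D-1}d\rho\Big)\iint|\tau|^{D+d}\,\hat g(\omega,\tau)\,e^{i\tau(z+\omega\cdot y)}\,d\tau\,d\omega,
$$
where $\hat g$ is the transform in $t$. Since $L=D+d+2Q$, this is a nonzero multiple of $\Phi(x)$. ∎

**Lemma 5.** *One can choose $\psi$ so that $\Psi\ge0$ on $(-\infty,1]$ and $\Psi>0$ on $[-2,1]$.*

*Proof.* If $L$ is even, then $\Psi=\pm\psi^{(L)}$. Take a nonnegative function in $C_c^\infty$ that is positive on $[-2,1]$. Integrate it $L$ times from $-\infty$, cut the result off smoothly on $(2,3)$, and choose the sign.

If $L$ is odd, then $\Psi$ is the Hilbert transform of $\pm\psi^{(L)}$. For $\psi$ supported in $(2,3)$ and $t\le1$,
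$$
\Psi(t)=c_L\int\psi(s)\,|t-s|^{-L-1}ds,\qquad c_L\ne0 .
$$
Take $\psi$ with the sign of $c_L$. ∎

### C.2 Counting near-incidences

**Lemma 6.** *Let $\mathcal B\subset\mathbb R^{d-1}$ be a closed ball, and let $h$ be Lipschitz and strongly convex on $2\mathcal B$. A flat $\Lambda$ of dimension $j\le d-1$ passes within $C_0/k$ of at most $O(k^{\max(j/2,\ j-1)})$ of the points $(\nu,h(\nu))$ with $\nu\in k^{-1}\mathbb Z^{d-1}\cap\mathcal B$.*

*Proof.* The case $j=0$ is clear. Mollifying at scale $1/k$ and enlarging $C_0$, we may assume that $h$ is smooth.

Let $\mathcal K=\frac32\mathcal B\times[-C,C]$ with $C>\sup|h|+1$, and let $S(\omega,t)=e^{h(\omega)-t}$. The second derivative of $S$ in direction $(v,\tau)$ is
$$
S\cdot\big(\nabla^2h[v,v]+(\nabla h\cdot v-\tau)^2\big)\gtrsim|v|^2+\tau^2 .
$$
So $S$ is strongly convex and Lipschitz on $\mathcal K$.

Each counted point gives a $j$-dimensional ball of radius $1/k$ inside
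$$
Z=\Lambda\cap\mathcal K\cap\{|S-1|\le C'/k\},
$$
and these balls have bounded overlap.

Use polar coordinates in $\Lambda$ about the minimizer of $S$ on $\Lambda\cap\mathcal K$. Along each ray inside $\mathcal K$ we have $\partial_\rho S\gtrsim\rho$. The ray therefore meets $Z$ in an interval $[\rho_1,\rho_2]$ with $\rho_2^2-\rho_1^2\lesssim1/k$ and $\rho_2\lesssim1$. It follows that $\rho_2^j-\rho_1^j\lesssim k^{-\min(j/2,1)}$, and the same bound holds for the $j$-volume of $Z$. Multiplying by $k^j$ gives the count. ∎

### C.3 Completing the lower bounds

Let $h(\omega)=\max_{(y,z)\in\overline E}(z+\omega\cdot y)$. Since $\partial E$ is $C^2$, the set $\overline E$ is a union of closed balls of one radius $r_0>0$. Hence $h(\omega)-r_0\langle\omega\rangle$ is convex, and every supporting hyperplane touches one of these balls. For $|\omega|\le2$ this gives:

- **(a)** $h$ is bounded, Lipschitz and strongly convex.
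- **(b)** $f^*\ge0$, and $z+\omega\cdot y\le h(\omega)$ on its support.
- **(c)** For $0<s\le1$, the integral of $f^*$ over $\{z+\omega\cdot y>h(\omega)-s\}$ is $\gtrsim s^{(d+1)/2}$.

Take $\psi$ from Lemma 5. Shrink the support of $\chi$ so that $|h(\omega)-h(\nu)|\le1/k$ whenever $\chi(k(\omega-\nu))\ne0$.

Let $f$ be a sum of $m$ terms of rank $r$, where
$$
m\le c\,k^{\,d-1-\max((r-1)/2,\ r-2)}=c\,k^{\min(d-(r+1)/2,\ d+1-r)} .
$$
Let $I$ consist of the lattice points $\nu$ in the unit ball for which $(\nu,h(\nu))$ is farther than $C_0/k$ from all $m$ flats. For small $c$, Lemma 6 gives $|I|\gtrsim k^{d-1}$. By Lemma 4(ii), $\int f\Phi=0$.

By (b), the argument of $\Psi$ in (4) is at most $1$ on the support of $f^*$. Thus every contribution to $\int f^*\Phi$ is nonnegative. On the region in (c) with $s=1/k$, the argument lies in $[-2,1]$. Therefore
$$
\int(f^*-f)\Phi\gtrsim k^d\,|I|\,k^{-(d-1)}\,k^{-(d+1)/2}\gtrsim k^{(d-1)/2}. \tag{6}
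$$
The constants here and in Lemma 4 depend only on $d,N,Q$ and the constants in (a) and (c).

Cauchy–Schwarz and Lemma 4(i) now give $\|f^*-f\|^2\ge c'/k$. Replacing $k$ by $c'k/2$ proves Theorem 2. Taking $r=N$ proves the lower bound of Theorem 1 for $N\le d$.

**The case $N>d$.** Near a point of $\overline E$ farthest from the origin, we can write $E=\{z>\varphi(y)\}$ in suitable coordinates, with $\varphi$ strongly convex and $C^2$. Consider the $\asymp k^{d-1}$ disjoint open balls of radius $1/(2k)$ centered at the points $(\nu,\varphi(\nu))$.

A network in $\Pi_{N,m}$ has at most $Nm$ activation hyperplanes. Apply Lemma 6 with $j=d-1$. If $m\le ck^{\min((d-1)/2,\,1)}=ck^{\gamma_0}$, these hyperplanes miss at least half of the balls. On each missed ball, $f$ is a polynomial of degree at most $N$.

Each such ball contains balls $\mathcal B_\pm$ of radius $\asymp1/k$, with $f^*\gtrsim1$ on $\mathcal B_+$ and $f^*=0$ on $\mathcal B_-$. By equivalence of norms on polynomials, $\|f\|_{L^2(\mathcal B_+)}\lesssim\|f\|_{L^2(\mathcal B_-)}$. So the squared error on the ball is $\gtrsim k^{-d}$. Summing gives $\|f-f^*\|^2\gtrsim1/k$, which completes the proof of Theorem 1. ∎

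## D Proof of Theorem 3: The Saddle

**Upper bound.** Put $\varphi=y'\cdot y''-z$ and $f_j=A\,\Theta(4^j\varphi)$. Again $\|f_J-f^*\|^2\lesssim4^{-J}$.

Split $f_{j+1}-f_j$ by a partition of unity in $y'$ alone, at scale $4^{-j}$. This gives $O(4^{jp})$ pieces. For the piece near $y'_*$, use the coordinates
$$
Y'=4^j(y'-y'_*),\qquad Y_{p+1}=4^j(y'_*\cdot y''-z),\qquad Y''=y''.
$$
Then $4^j\varphi=Y'\cdot Y''+Y_{p+1}$. So the piece is a bump whose first $p+1$ sides equal $4^{-j}$, and by Lemma 3 it costs $O(2^{-jN})$.

Since $2p-N=d-N-1>0$, the cost of $f_J$ is $V\lesssim2^{J(d-N-1)}$. With $4^J\asymp k$, Lemmas 1 and 2 give width $O(kV^2)=O(k^{d-N})$.

**Lower bound.** Write $\omega=(\omega',\omega'')$, and put $h(\omega)=-\omega'\cdot\omega''$ and $x_\omega=(-\omega'',-\omega',\omega'\cdot\omega'')$. On the edge,
$$
z+\omega\cdot y=(y'+\omega'')\cdot(y''+\omega')+h(\omega).
$$
Two integrations by parts give
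$$
\int_{-\infty}^0A(y,y'\cdot y''+s)\,e^{-i\tau s}ds=\frac i\tau A(y,y'\cdot y'')+\frac{R_\tau(y)}{\tau^2},
$$
with $R_\tau$ bounded in $C_c^\infty$. Also, for $a\in C_c^\infty(\mathbb R^{2p})$ with partial Fourier transform $\tilde a$ in $y''$,
$$
\int a\,e^{-i\tau y'\cdot y''}dy=|\tau|^{-p}\int\tilde a(\eta/\tau,\eta)\,d\eta .
$$
For all $\tau\ne0$, this is both $O(|\tau|^{-p})$ and $(2\pi/|\tau|)^p(a(0)+O(1/|\tau|))$. Combining these formulas, uniformly for $|\omega|\le2$,
$$
\widehat{f^*}(\tau\omega,\tau)=\frac{i(2\pi)^p}{\tau|\tau|^{p}}\,e^{-i\tau h(\omega)}\big(A(x_\omega)+O(1/|\tau|)\big).
$$
By Plancherel and (5), for a constant $c\ne0$,
$$
\int f^*\Phi=c\,k^p\sum_{\nu\in I}\int\chi(k(\omega-\nu))\Big[A(x_\omega)\,M\big(k(h(\nu)-h(\omega))\big)+O(1/k)\Big]d\omega,
$$
where $M(v)=\int\operatorname{sgn}(s)|s|^{p-1}\overline{b(s)}e^{isv}ds$.

The function $M$ is continuous and not identically zero. After translating $\psi$, we may assume $M(0)\ne0$. Restrict $\nu$ to a small fixed ball about the origin, where $\nabla h$ is small. The bracket is then within $\frac12|A(0)M(0)|$ of $A(0)M(0)$. Hence
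$$
\Big|\int f^*\Phi\Big|\gtrsim k^p\,|I|\,k^{-(d-1)}.
$$

A flat of dimension at most $N-1$ passes within $C_0/k$ of $O(k^{N-1})$ points of any bounded $1/k$-separated set. So if $f\in\Pi_{N,m}$ and $m$ is at most a small multiple of $k^{d-N}$, we can choose $|I|\gtrsim k^{d-1}$ with $\int f\Phi=0$. Since $p=(d-1)/2$, Lemma 4(i) gives $\|f-f^*\|^2\gtrsim1/k$. ∎

## E Proofs of the Corollaries

**Corollary 1.** Take the hemisphere to be $\{\bar x_0>0\}$. Extend the target homogeneously with degree $N$. Its restriction to $\bar x=(1,x)$ is $\langle x\rangle^N\mathbf 1_E$, where $E$ is the central projection of $\mathcal E$. This is a shape.

For the lower bound, replace a network by its even part. This at most doubles the width and does not increase the error. Then apply (2) and Theorem 1 with $q=2N+d+1$.

For the upper bound, the sums of blocks in Appendix B are even. Their squared error on $\mathbb S^d$ is therefore twice that on the hemisphere. Lemma 1 turns them into networks on the whole sphere. ∎

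**Corollary 2.** The upper bound holds because the weight is bounded below on $\Omega$. For $N>d$, the lower bound in Appendix C.3 is local and applies unchanged. Assume now that $N\le d$.

Place the origin at a point where $\overline E$ touches an enclosing sphere, with the $z$-axis as outer normal. Then $0\le h(\omega)\lesssim|\omega|^2$. For $0<\delta<1$, define
$$
f_\delta(y,z)=f(\delta y,\delta^2z),\qquad f^*_\delta(y,z)=f^*(\delta y,\delta^2z),\qquad h_\delta(\omega)=\delta^{-2}h(\delta\omega).
$$
Properties (a)–(c) hold for $f_\delta^*$ and $h_\delta$, uniformly in $\delta$. Strong convexity, (b) and (c) are preserved by this scaling. The Lipschitz bound follows from convexity and $0\le h_\delta\lesssim|\omega|^2$. Also $f_\delta\in\Pi_{N,m}$.

Take $k$ to be a large multiple of $m^{1/\gamma_0}$, and let $\delta=m^{-\varepsilon/(d+1)}$. Apply (6) to $f^*_\delta-f_\delta$. The rescaled domain contains a ball of radius $c/\delta$, and $|f_\delta^*-f_\delta|\lesssim m^{1+(N+1)B}\langle x\rangle^N$ everywhere. Splitting the integral at this ball and using Lemma 4(i),
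$$
k^{(d-1)/2}\lesssim k^{d/2}\,\delta^{-(d+1)/2}\,\|f-f^*\|_{L^2(\Omega)}+k^{d/2}\,m^{1+(N+1)B}\,\delta^{\,Q-N-d}.
$$
If $Q$ is fixed large enough in terms of $B$ and $\varepsilon$, the last term tends to zero. Hence
$$
\|f-f^*\|^2_{L^2(\Omega)}\gtrsim\delta^{d+1}/k\asymp m^{-1/\gamma_0-\varepsilon}.\qquad∎
$$
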